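# Exact Ring Attractors without Translational Invariance in Neural Networks with Tuned Firing Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous attractor neural network of Fung, Wong and Wu on a ring, with a hard firing threshold added to each neuron. We prove that tuning these thresholds can produce an exact, locally attracting continuum of stationary bumps when the interactions have no translational invariance. The problem reduces to finding an invariant circle of a twist map. For smooth symmetric interactions whose normalized strength has a strict, nondegenerate peak on the diagonal, the disorder may be arbitrarily strong, provided that the activity level is small and suitably Diophantine and the inhibition is weak. For the broad bumps of the Gaussian network, any sufficiently weak smooth disorder can be cancelled at a Diophantine activity level, with one further global parameter if the disorder is not symmetric. At rational levels this cancellation can fail. The tuned networks track arbitrarily weak stimuli, with a maximum speed of the order of the stimulus strength.

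---

To remember a continuous quantity, such as a direction, a recurrent network needs a persistent state for each of its values. Continuous attractor neural networks (CANNs) obtain these states from a symmetry. When the interactions are translationally invariant, every translate of a stationary bump of activity is stationary too [1–3].

Fung, Wong and Wu [3] worked out what this implies for tracking. In a model with Gaussian interactions and divisive normalization, they found the distortion modes of the bump and predicted a maximum trackable speed and a reaction time. They traced these behaviors to the neutral mode supplied by translational invariance.

Real circuits lack this invariance. Disorder typically pins the bump at isolated positions [2,4,5], and a pinned bump cannot follow a weak stimulus. Renart, Song and Wang [6] proposed that each neuron compensates by a homeostatic adjustment of its own, and found that this restores accurate memory in simulations. Three questions remain: 1) whether one parameter per neuron can restore the continuum exactly, 2) how much disorder can be compensated, and 3) whether the repaired network tracks as a CANN does.

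In this Letter we address these questions for the model of [3] with firing thresholds. We introduce a map that sends the left edge of a bump to its right edge. A threshold profile that supports a ring of bumps is an invariant circle of this map, so Kolmogorov–Arnold–Moser (KAM) theory applies. The main result, Theorem 1, places no bound on the size of the disorder. Proofs are in the Appendix.

Specifically, let the neurons fill a ring $\mathbb T=\mathbb R/\ell\mathbb Z$. Any smooth positive neural density can be absorbed into the coordinate $x$. The firing rate $r$ and the synaptic input $U$ obey

$$r=\frac{U^2}{B}\,\Theta\!\left(\frac UB-h(x)\right),\qquad B=1+k\int U^2dx,\tag{1}$$

$$\tau\,\partial_tU=I_{\rm ext}+\int J(x,y)\,r(y,t)\,dy-U.\tag{2}$$

Here $\Theta$ is the Heaviside function, $J$ is $C^\infty$, and the threshold profile $h$ is positive and $C^2$. A neuron fires when its input, divided by the inhibition $B$, exceeds its threshold. Without the factor $\Theta$, these are the equations of [3]. We call $J$ *symmetric* if $J(x,y)=J(y,x)$.

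We begin with $I_{\rm ext}=0$ and put $W=U/B$. A *bump* is a stationary state such that $W-h$ is positive on an arc $(x_1,x_2)$, negative outside its closure, and has nonzero slope at both edges. We refer to these as the *crossing conditions*. The inhibition drops out of the stationary equation,

$$W(x)=\int_{x_1}^{x_2}J(x,y)\,W(y)^2\,dy,\tag{3}$$

and is recovered from $B=1+kB^2\|W\|_2^2$. We take the larger root,

$$B=\frac{\kappa}{2k\|W\|_2^2},\qquad \kappa=1+\sqrt{1-4k\|W\|_2^2}.\tag{4}$$

A *ring of activity* $\omega\in(0,1)$ is a family of bumps $U_\theta$, $\theta\in\mathbb R/\mathbb Z$, with edges $\Phi(\theta)$ and $\Phi(\theta+\omega)$. Here $\Phi$ is an increasing homeomorphism with $\Phi(\theta+1)=\Phi(\theta)+\ell$. This expresses a homeostatic set point: every neuron fires in the same fraction $\omega$ of the stored states. By Eq. (4), the same $h$ and $W_\theta$ give a ring for every $k$ below

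$$k_c=\min_\theta\frac1{4\|W_\theta\|_2^2}.$$

Small fluctuations about a bump obey $\tau\,\partial_t\delta U=A\,\delta U$, where

$$A=(K-1)(1-\kappa P),\qquad K\psi=\int J(\cdot,y)\,\psi(y)\,\mu(dy),\tag{5}$$

$$\mu=2W\mathbf 1_{[x_1,x_2]}\,dy+\sum_{i=1,2}\mu_i\delta_{x_i},\qquad \mu_i=\frac{h(x_i)^2}{|(W-h)'(x_i)|},$$

and $P$ is the $L^2$ projection on $W$. We call a ring *attracting* if it is a $C^2$ embedded circle in $C^2(\mathbb T)$ and, at each of its points, $0$ is an algebraically simple eigenvalue of $A$ and the rest of the spectrum has negative real part. Every nearby state then converges exponentially to one bump of the ring.

Equation (3) does not contain $h$, so we can solve it first and choose the thresholds afterwards. Suppose that it has a family of solutions, positive on their arcs and smooth in $(x_1,x_2)$, for all arcs whose length $w=x_2-x_1$ lies in some interval. Suppose also that the edge values $H_i(x_1,x_2)=W(x_i)$ satisfy

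$$\partial_2H_1<0<\partial_1H_2.\tag{6}$$

Then the *bump map* $T:(x_1,H_1)\mapsto(x_2,H_2)$ is a twist map of an annulus. In a ring, each neuron is the left edge of one bump and the right edge of another, and it has only one threshold. Hence

$$h(\Phi(\theta))=H_1\big(\Phi(\theta),\Phi(\theta+\omega)\big)=H_2\big(\Phi(\theta-\omega),\Phi(\theta)\big).\tag{7}$$

Thus *the graph of $h$ is an invariant circle of $T$, on which $T$ is conjugate to the rotation by $\omega$*. Conversely, a solution of Eq. (7) that meets the crossing conditions gives a ring.

For symmetric interactions there is an energy landscape, an exact counterpart of the canyon pictured in [3]. Put

$$S(x_1,x_2)=\int_{x_1}^{x_2}W^3dx,\qquad E_h=S+2\int_{x_1}^{x_2}h^3dx .$$

**Lemma.** *Let $J$ be symmetric, and consider a family as above. Then*

$$dS=2H_1^3\,dx_1-2H_2^3\,dx_2,\tag{8}$$

*so $T$ is exact area preserving in the coordinates $(x,H^3)$. If $h$ has a ring in this family, then $E_h$ is constant on that ring and larger everywhere else. For each $\omega$, at most one profile $h$ has a ring of activity $\omega$ in the family.*

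We now solve Eq. (7) in two regimes, and then apply a stimulus.

*1) Arbitrarily strong disorder:* For symmetric $J$ with $J(x,x)>0$, define the normalized interaction

$$\hat J(x,y)=\frac{J(x,y)}{\sqrt{J(x,x)J(y,y)}}.$$

**Theorem 1.** *Let $J$ be smooth and symmetric, with $J(x,x)>0$.*

*(a) Suppose that*

$$\hat J(x,y)<1\ \text{ for }x\ne y,\qquad \partial_1^2\hat J(x,x)<0.\tag{9}$$

*Then there is $\omega_0>0$ with the following property. For every $\omega\in(0,\omega_0)$ such that*

$$|n\omega-m|\ge\omega\,n^{-3/2}\quad\text{for all integers }m\text{ and }n\ge1,\tag{10}$$

*some threshold profile gives an attracting ring of activity $\omega$ for all $0<k\le k_c/2$. Here $k_c$ is of order $\omega^2$. The profile is unique among those with a ring of activity $\omega$ whose arcs are shorter than a constant $w_0(J)$.*

*(b) Conversely, if there are rings whose longest arc is arbitrarily short, then $\hat J\le1$ everywhere.*

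The values of $\omega\in(0,\epsilon)$ that violate (10) have measure $O(\epsilon^{5/2})$, so nearly all sparse activity levels are allowed. Part (b) shows that (9) is sharp up to degenerate cases.

Condition (9) is $C^2$-open among symmetric kernels. It holds for Hebbian interactions $J=\xi(x)\cdot\xi(y)$ whenever $\xi/|\xi|$ is a smooth embedded closed curve. It also holds for

$$J(x,y)=b(x)\,b(y)\exp\!\big[-|\xi(x)-\xi(y)|^2/2a^2\big],$$

with any smooth positive gains $b$ and any smooth embedded closed curve $\xi$ in a feature space $\mathbb R^d$.

*2) Broad bumps and nonsymmetric disorder:* The active arcs in Theorem 1 are short compared with the interaction range. In the opposite regime the thresholds are low, and the bump is close to the Gaussian of [3]. Let $J_0$ be the $\ell$-periodization of $G(x)=e^{-x^2/2a^2}/\sqrt{2\pi a^2}$. Call $\omega$ *Diophantine* if $|n\omega-m|\ge cn^{-N}$ for some $c,N>0$ and all integers $m$ and $n\ge1$. Almost every number is Diophantine.

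**Theorem 2.** *There is a constant $L_0$ such that the following holds whenever $\omega\le1/4$ and $\omega\ell\ge L_0a$. The interaction $J_0(x-y)$ has an attracting ring of activity $\omega$ with a constant threshold, for $0<k\le k_c/2$. Moreover:*

*(a) Let $\omega$ be Diophantine. For every $J$ sufficiently $C^\infty$-close to $J_0(x-y)$, there are a profile $h$ and a number $\gamma$ such that the interaction $J(x,y)+\gamma J_0'(x-y)$ has an attracting ring of activity $\omega$ for all $0<k\le k_c/2$. If $J$ is symmetric, then $\gamma=0$.*

*(b) Let $\omega$ be rational. There are symmetric $J$ arbitrarily $C^\infty$-close to $J_0(x-y)$ for which no profile has a ring of activity $\omega$ whose triples $(W,x_1,x_2)$ lie in a fixed neighborhood of the unperturbed ones.*

The term $\gamma J_0'$ is the asymmetric interaction by which Zhang moves a bump [2]. Here it cancels a net drift. It cannot be omitted, since $J_0+\varepsilon J_0'$ with $\varepsilon\neq0$ has no ring for any thresholds. Part (b) shows that exact compensation depends on the arithmetic of the set point.

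*3) Tracking a moving stimulus:* As in [3], let the stimulus be a weak copy of a bump, $I_{\rm ext}=\alpha U_{\theta_0(t)}$, with $\theta_0$ of class $C^1$. Let $U(0)=U_{\theta_0(0)}$.

**Theorem 3.** *In Theorems 1(a) and 2(a), $\omega_0$ and the neighborhood of $J_0$ can be chosen so that each tuned network has constants $\alpha_0,c,C>0$ and $s_*\in(0,1/4)$ with the following properties. For $0<\alpha<\alpha_0$, the state stays within $C\alpha$ of a bump $U_{\theta(t)}$, and*

$$\tau\dot\theta=\alpha\,\Gamma(\theta,\theta_0)+O(\alpha^2)\tag{11}$$

*for a continuous function $\Gamma$. If $\tau|\dot\theta_0|\le c\alpha$, then $|\theta-\theta_0|<s_*$ for all time. In every case $\tau|\dot\theta|\le C\alpha$.*

The maximum trackable speed is therefore of order $\alpha/\tau$, and no minimum stimulus strength is needed.

In summary, translational invariance is not needed for an exact continuous attractor in this model. Under the stated conditions, one threshold per neuron compensates for disorder in all the synapses. For symmetric interactions, a single homeostatic set point determines these thresholds within each of the two families of bumps. A maximum speed of the order of the stimulus strength does not, therefore, imply that the wiring is translationally invariant.

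Other authors have approached disordered attractors in several ways. The closest in aim is the homeostatic mechanism of [6]. Yad and Nabila [7] train one gain per neuron in models of the fly compass and obtain slowly drifting rings. Darshan and Rivkind [8] train synaptic weights, and Clark, Abbott and Sompolinsky [9] recover a symmetry statistically in large networks. Ságodi *et al.* [5] show that a slow manifold survives small perturbations. Noorman *et al.* [10] find exact rings in small networks with rotation-invariant weights. We know of no earlier proof that one parameter per neuron yields an exact continuum for prescribed disordered interactions.

Several of our tools are borrowed. Describing a bump by its edges goes back to Amari [1]. Theorem 1 follows the pattern of Lazutkin's theorem on caustics near the boundary of a convex billiard [11], and rests on Moser's twist theorem [12]. The parameter $\gamma$ plays the role of the translation in Rüssmann's theorem [13], and the linearization of Eq. (7) follows Levi and Moser [14]. The uniqueness argument is a standard one from Aubry–Mather theory, and Theorem 2(b) uses Poincaré's obstruction at resonances.

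Finally, we note the limits of these results. They use a continuum of neurons, a one-dimensional feature and a hard threshold. Attraction is local, and the admissible ranges of $\omega$ and $J$ are not estimated numerically. We prove that the homeostatic condition has an exact solution, but not that a particular plasticity rule converges to it.

## Appendix: Mathematical Derivations

We write $R=W^2\mathbf 1_{[x_1,x_2]}$, use $\langle\cdot,\cdot\rangle$ for the pairing by integration, and use $\|\cdot\|$ for the $C^2$ norm.

**Linearization.** Near a bump, the edges are $C^2$ functions of $W\in C^2(\mathbb T)$, by the implicit function theorem. So Eq. (2) is an ordinary differential equation in $C^2(\mathbb T)$ with a $C^2$ vector field. Its derivative is $(K-1)(\delta U-W\delta B)$, where $\delta B=2kB\langle W,\delta U\rangle$. This is Eq. (5).

For $k\le k_c/2$ we have $\kappa\in[1+2^{-1/2},2]$, so $A$ is similar to $A'=(1-\kappa P)(K-1)$. In the rings constructed below, $\Phi$ is a $C^3$ diffeomorphism. Since the left edge of $U_\theta$ is $\Phi(\theta)$, the ring is embedded and $\partial_\theta U_\theta$ is a nonzero element of $\ker A$. To prove attraction, it therefore suffices to show that the spectrum in $\operatorname{Re}\lambda\ge-1/4$ consists of one simple eigenvalue.

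**Proof of the Lemma.** Along the family,

$$dS=\int_{x_1}^{x_2}3W^2\,dW+H_2^3dx_2-H_1^3dx_1,$$

and $\langle W,dR\rangle$ is the same expression with $2W^2$ in place of $3W^2$. Hence, for any $J$,

$$\langle W,dR\rangle=\tfrac23\,dS+\tfrac13\,(H_2^3dx_2-H_1^3dx_1).\tag{12}$$

For symmetric $J$, the identity $S=\langle R,JR\rangle$ gives $\langle W,dR\rangle=\frac12dS$. Equation (8) follows.

Write the ring as $x_2=f(x_1)$. By Eqs. (6) and (7), $f$ is $C^1$, and by Eq. (8), $dE_h=0$ on the ring. Furthermore,

$$\partial_2E_h=2\big[H_2(f^{-1}(x_2),x_2)^3-H_2(x_1,x_2)^3\big],$$

which has the sign of $x_2-f(x_1)$. So the ring is exactly the set of minimizers of $E_h$.

On any ring of activity $\omega$, the $\theta$-average of $E_h$ equals the average of $S$ plus $2\omega\int_{\mathbb T}h^3$. A different ring of the same activity would thus have a strictly larger average of $S$. Exchanging the two rings gives a contradiction. Hence their arcs coincide, and so do their profiles, by Eq. (7). ∎

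**Proof of Theorem 1.**

*Normalization.* Divide $U$ and $h$ by $J(x,x)^{1/2}$ and use the coordinate $\int J(x,x)^{3/2}dx$. This replaces $J$ by $\hat J$ and inserts a fixed smooth positive weight in $\|\cdot\|_2$ and $P$. We may therefore assume $J(x,x)=1$, and we again call the circumference $\ell$. By symmetry, both first derivatives of $J$ vanish on the diagonal. Put

$$g(x)=-\partial_1^2J(x,x)=\partial_1\partial_2J(x,x).$$

Under (9), $g>0$.

*Short arcs.* Let $z$ be the midpoint of the arc, $V=wW$, and $v(s)=V(z+ws)$ for $|s|\le\frac12$. Equation (3) becomes

$$v(s)=\int_{-1/2}^{1/2}J(z+ws,z+wt)\,v(t)^2dt,$$

with kernel $1+O(w^2)$. In this step, $O(w^j)$ means $w^j$ times a smooth function.

At $w=0$ the solution $v=1$ has the invertible linearization $\psi\mapsto\psi-2\int\psi$. So there is a solution $v=1+O(w^2)$, smooth in $(z,w)$ for $|w|<w_0$. It is the only positive solution for small $w_0$, because the equation forces any positive solution to be uniformly close to $1$. Consequently,

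$$V=J(\cdot,z)+O(w^2),\qquad \eta_i:=1/H_i=w+O(w^3).$$

Thus Eq. (6) holds, and the bump map is

$$x_2=x_1+\eta_1+O(\eta_1^3),\qquad \eta_2=\eta_1+O(\eta_1^3).\tag{13}$$

*The invariant circle.* We use Moser's small twist theorem [12, Theorems 1–3] in the following form.

> For each $\delta\in(0,\frac14)$ there are $\delta_0>0$ and an integer $l$, independent of $\epsilon\in(0,1]$, with this property. Suppose that the map $(\vartheta,y)\mapsto(\vartheta+\epsilon(y+F_1),\,y+\epsilon F_2)$ on $\mathbb R/\mathbb Z\times[\frac12,\frac32]$ satisfies $\|F_1\|_{C^l}+\|F_2\|_{C^l}<\delta_0$, and that every simple closed curve around the annulus meets its image. Suppose that $|\omega/\epsilon-1|<\frac12-\delta$ and $|n\omega-m|\ge\delta\epsilon n^{-3/2}$ for all $m$ and $n\ge1$. Then there is an invariant curve $\vartheta=\theta+p(\theta)$, $y=\omega/\epsilon+q(\theta)$, with $\|p\|_{C^3}+\|q\|_{C^3}<\delta$, on which the map is $\theta\mapsto\theta+\omega$.

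Put $x=\ell\vartheta$, $\eta=\ell\omega y$ and $\epsilon=\omega$. By Eq. (13), $F_1$ and $F_2$ are $O(\omega)$ in every $C^l$. By Eq. (8), a closed curve and its image have the same $\oint H^3dx$. Disjoint simple curves around the annulus have different values of this integral, so the intersection condition holds.

Under (10) we obtain a solution of Eq. (7),

$$\Phi=\ell(\theta+p),\qquad h\circ\Phi=\frac1{\ell\omega(1+q)}.$$

Since $\delta$ is arbitrary, we may take $p,q\to0$ in $C^3$ as $\omega\to0$. Below, $o(1)$ refers to this limit and is uniform in $\theta$ and $k\le k_c/2$. In particular,

$$w=\ell\omega(1+o(1)),\qquad \partial_\theta w=o(\omega),\qquad \|wh-1\|=o(1),$$

and $k_c$ is of order $\omega^2$.

*Crossing conditions.* In $C^2$ we have

$$D:=w(W-h)=J(\cdot,z)-1+o(1).$$

By (9), $D$ is strictly concave in a fixed neighborhood of $z$ and negative outside it. It vanishes at $x_1$ and $x_2$, so the crossing conditions hold. Since $D''=-g(z)+o(1)$ on the arc, $|D'(x_i)|=(g(z)+o(1))w/2$. Hence

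$$\mu_i=\frac{2+o(1)}{g(z)\,w^2}.\tag{14}$$

The continuous part of $\mu$ has bounded mass.

*Attraction.* Put $\Lambda=\int V\,d\mu$, which is of order $w^{-2}$. Split $C^2(\mathbb T)=\mathbb RV\oplus Y$, where $Y=\{\chi:\int\chi\,d\mu=0\}$, and let $Q$ be the projection on $Y$. Both $P$ and $Q$ are uniformly bounded, and $QP=0$. Since $J(\cdot,y)=V+o(1)$ for $y$ in the arc,

$$KV=\Lambda\,(V+o(1)).$$

A real $\chi\in Y$ vanishes somewhere on the arc, so $|\chi|\le w\|\chi\|$ there. Expand $J(\cdot,y)=J(\cdot,z)+(y-z)e+O(w^2)$, with $e=\partial_2J(\cdot,z)$. Equation (14) gives

$$K\chi=e\,\frac{\chi(x_2)-\chi(x_1)}{g(z)\,w}+o(1)\|\chi\|=e\,\frac{\chi'(z)}{g(z)}+o(1)\|\chi\|.$$

Now $e(z)=0$ and $e'(z)=g(z)$, so $Qe=e+o(1)$. On $Y$ we therefore have $QK=\Pi+o(1)$, where $\Pi\chi=\chi'(z)\,Qe/(Qe)'(z)$ is a uniformly bounded projection of rank one. In block form,

$$A'=\begin{pmatrix}-\Lambda_1&O(1)\\ o(\Lambda)&\Pi-1+o(1)\end{pmatrix},\qquad \Lambda_1=(\kappa-1+o(1))\Lambda\ge\Lambda/2.$$

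Multiply the off-diagonal blocks and the $o(1)$ term by $t\in[0,1]$. For $\operatorname{Re}\lambda\ge-\frac12$ and $|\lambda|\ge\frac18$, the Schur complement of the first entry of $\lambda-A'$ is $\lambda+1-\Pi+o(1)$. It is invertible, because

$$(\lambda+1-\Pi)^{-1}=\frac{1-\Pi}{\lambda+1}+\frac\Pi\lambda$$

is uniformly bounded there. So this region contains no spectrum, and the spectral projection for $|\lambda|<\frac18$ has the same rank at $t=1$ as at $t=0$, namely one. The ring is attracting. Uniqueness follows from the Lemma, which proves (a).

*The converse.* The short-arc step did not use (9). Take a sequence of rings whose longest arc tends to zero. Follow the points $y_j=\Phi(j\omega)$ once around the ring, with $w_j=y_{j+1}-y_j$. By Eq. (13), $h(y_{j+1})/h(y_j)=1+O(w_j^2)$, and $\sum w_j^2\to0$. So $w_jh(y_i)=1+o(1)$ for all $i,j$ in this turn.

The bump on $[y_j,y_{j+1}]$ satisfies $W(y_i)\le h(y_i)$ outside its arc. This gives $J(y_i,y_j)\le1+o(1)$. The points become dense, which proves (b). ∎

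For the measure estimate, a violation of (10) with $\omega<\epsilon$ requires $1\le m\le2n\epsilon$. It confines $\omega$ to an interval of length at most $2\epsilon n^{-5/2}$. The total length is at most $\sum_{n\ge1/(2\epsilon)}4\epsilon^2n^{-3/2}=O(\epsilon^{5/2})$.

**Proof of Theorem 2.**

*The homogeneous bump.* Scale to $a=1$ and put $2L=\omega\ell$, so that $\ell\ge8L$. Limits in this step and the next are as $L\to\infty$, uniformly in $\ell$. We identify the ring with $[-\ell/2,\ell/2]$ and extend functions by zero. We work with bounded integrable Borel functions, with norm $\sup|\cdot|+\int|\cdot|$.

On the line, $\phi=\sqrt2\,e^{-x^2/4}$ solves $\phi=G*\phi^2$. The nonzero spectrum of the compact operator $K_\infty\psi=2G*(\phi\psi)$ consists of simple eigenvalues $2^{1-n}$, $n\ge0$, with eigenfunctions of parity $(-1)^n$. Indeed, $u\mapsto K_\infty(\phi u)/(2\phi)$ is Mehler's operator with parameter $\frac12$; compare [3].

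Let $M(W)=\int_{-L}^LJ_0(\cdot-y)W(y)^2dy$. Then $M(\phi)\to\phi$ and $DM(\phi)\to K_\infty$ in norm, while $D^2M$ is bounded. Consider the map

$$W\mapsto\sqrt2\,M(W)/M(W)(0)$$

on even functions. Its limiting derivative at $\phi$ has spectral radius $\frac12$. In an equivalent norm it is therefore a contraction of a small ball about $\phi$ for large $L$, and its fixed point tends to $\phi$. Rescaling this point gives $W_0=M(W_0)$ with $W_0\to\phi$.

The kernel $J_0$ is even and strictly decreasing on $[0,\ell/2]$. Convolution on the circle preserves even nonincreasing functions, so iteration from $\phi$ shows that $W_0$ is nonincreasing on $[0,\ell/2]$. Put $h_0=W_0(L)>0$, which tends to zero. Then

$$h_0=\int_0^{2L}J_0(s)W_0(L-s)^2ds,\qquad -W_0'(L)=\int_0^{2L}|J_0'(s)|\,W_0(L-s)^2ds.$$

For large $\ell$ we have $|J_0'|\ge J_0/2$ on $[1,\ell/4]$. By monotonicity, the part of the first integral over $[0,1]$ is at most a constant times the part over $[1,2]$. Hence

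$$h_0\le C\,|W_0'(L)|.\tag{15}$$

So $W_0$ satisfies the crossing conditions for $h\equiv h_0$, and $\mu_i\le Ch_0\to0$.

It follows that $A$ is close in norm to $(K_\infty-1)(1-\kappa P_\phi)$, where $P_\phi$ projects on $\phi$. This operator has eigenvalue $1-\kappa$ on $\phi$ and acts as $K_\infty-1$ modulo $\phi$. Its only spectrum in $\operatorname{Re}\lambda>-\frac12$ is the simple eigenvalue $0$. For large $L$, the translates of $W_0$ therefore form an attracting ring.

*The bump map.* Let $K_b$ be $K$ without the two edge terms. Since $K_b\to K_\infty$, the operator $1-K_b$ has a uniformly bounded inverse on even functions.

On odd functions, restricted to $(0,L]$, the relevant kernel $J_0(x-y)-J_0(x+y)$ is positive. The function $u=-W_0'\ge0$ satisfies $K_bu<Ku=u$ there. If $\psi=K_b\psi$ is odd, then

$$\int_0^LW_0u\,|\psi|\le\int_0^LW_0u\,K_b|\psi|=\int_0^LW_0\,(K_bu)\,|\psi|,$$

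which forces $\psi=0$. So $1-K_b$ is invertible. The implicit function theorem gives a locally unique smooth family of solutions of Eq. (3), for $w$ near $2L$ and interactions near $J_0$.

For $J_0$ itself, $H_1=H_2=H(w)$. Differentiating Eq. (3) on the arc $[-L,L]$ with respect to $L$, at fixed $\ell$, gives $\partial_LW=O(h_0^2)$. By Eq. (15),

$$2H'(2L)=W_0'(L)+O(h_0^2)<0$$

for large $L$. Thus Eq. (6) holds nearby. From now on $L$ and $\ell$ are fixed.

For the interaction $J_0+\gamma J_0'$, every solution of Eq. (3) satisfies

$$H_2^3-H_1^3=3\langle R,W'\rangle=3\gamma\sigma,\qquad \sigma=\langle R,J_0''*R\rangle.\tag{16}$$

For a bump, $\sigma<0$, since the Fourier coefficients of $J_0$ are positive. If $\gamma\ne0$, this is incompatible with Eq. (7) at a maximum or minimum of $h$. This proves the remark after Theorem 2. It also shows that $\partial_\gamma(H_2-H_1)\ne0$ at $\gamma=0$.

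*Part (a).* We use Hamilton's implicit function theorem with quadratic error [15, Part III, Theorem 3.3.1].

> Let $\mathcal F(u,v)$ be a smooth tame map between tame Fréchet spaces, with $\mathcal F(u_0,v_0)=0$. Suppose that near this point there is a smooth tame family of linear maps $\mathcal V$ such that $D_u\mathcal F\,\mathcal Vf=f+\mathcal Q\{\mathcal F,f\}$, with $\mathcal Q$ a smooth tame family of bilinear maps. Then, for $v$ near $v_0$, the equation $\mathcal F(u,v)=0$ has a solution $u$ near $u_0$.

The unknowns are $\gamma$ and the periodic function $\Phi-\ell\theta$. The parameters are $H_1,H_2$, regarded as smooth functions of $(x_1,w,\gamma)$ on $\mathbb T$ times a small closed disc. They depend continuously on $J$. Writing $f^\pm=f(\cdot\pm\omega)$, set

$$\mathcal F=H_2(\Phi^-,\Phi,\gamma)-H_1(\Phi,\Phi^+,\gamma).$$

This is smooth tame, being built from compositions and shifts. For $\delta\Phi=\Phi'\xi$ and $\eta=\xi^+-\xi$, the chain rule gives

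$$\delta\mathcal F=\mathcal F'\xi+c_+\eta-c_-\eta^-+c_0\,\delta\gamma,$$

where $c_+=-\partial_2H_1\,\Phi'^+$, $c_-=\partial_1H_2\,\Phi'^-$ and $c_0=\partial_\gamma\mathcal F$. At the homogeneous ring these are constants, with $c_+=c_->0$ and $c_0\ne0$. The term $\mathcal F'\xi$ is the permitted quadratic error. It remains to solve

$$c_+\eta-c_-\eta^-+c_0\,\delta\gamma=f,\qquad \int\eta\,d\theta=0.$$

For $\rho>0$ we have $|1-\rho e^{-2\pi ij\omega}|\ge2\sqrt\rho\,|\sin\pi j\omega|$. Since $\omega$ is Diophantine, the operator $\zeta\mapsto\zeta-\rho\zeta^-$ has a smooth tame family of inverses on functions of mean zero, for $\rho$ near $1$. In particular we can write $c_-/c_+=\rho\,\nu/\nu^-$, with $\rho$ constant and $\log\nu$ of mean zero. Substituting $\eta=\nu\zeta$ gives

$$\zeta-\rho\zeta^-=\frac{f-c_0\,\delta\gamma}{c_+\nu}.$$

This determines the nonconstant Fourier modes of $\zeta$. The mean of the equation and the condition $\int\nu\zeta=0$ are two linear equations for $(\int\zeta,\delta\gamma)$. At the homogeneous ring their matrix is

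$$\begin{pmatrix}0&c_0/c_+\\1&0\end{pmatrix},$$

so it is invertible nearby. Finally we solve $\xi^+-\xi=\eta$. Each step is smooth tame, so Hamilton's theorem yields $(\Phi,\gamma)$, and Eq. (7) defines $h$.

The functions $h$ and $W_\theta$ are $C^2$-close to $h_0$ and to translates of $W_0$. The crossing conditions and the spectral count therefore persist, and the ring is attracting.

Now let $J$ be symmetric. On the ring, the right side of Eq. (12) is an exact differential, since $H_i=h(x_i)$. So is $\langle JR,dR\rangle$. Hence

$$\gamma\oint\langle J_0'*R,dR\rangle=0.$$

The integral is close to its homogeneous value $\ell\sigma\ne0$, so $\gamma=0$.

*Part (b).* Let $\omega=m/n$ in lowest terms. Take $J=b(x)J_0(x-y)b(y)$, with $b=1+\varepsilon\beta$. At fixed edges, varying $S=\langle R,JR\rangle$ gives $\delta S=\langle R,\delta J\,R\rangle+\frac43\delta S$. Thus

$$\partial_\varepsilon S\big|_{\varepsilon=0}=-6\int_{x_1}^{x_2}\beta W^3.$$

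Suppose that rings exist in the local family along a sequence $\varepsilon\to0$. Put $y_j=\Phi(\theta+j\omega)$ and $w_j=y_{j+1}-y_j$. Equation (7) gives $H(w_j)-H(w_{j-1})=O(\varepsilon)$, and the mean of $w_0,\dots,w_{n-1}$ is $2L$. So $w_j=2L+O(\varepsilon)$.

These $n$ arcs cover the ring $m$ times, and $E_h$ is constant on the ring of bumps. Therefore $\sum_jS(y_j,y_{j+1})$ does not depend on $y_0$. Since $\sum_j(w_j-2L)=0$, this sum equals

$$\text{const}-6\varepsilon\int\beta(x)\,\Sigma(x-y_0-L)\,dx+O(\varepsilon^2),$$

where

$$\Sigma=\sum_{j=0}^{n-1}\big(W_0^3\mathbf 1_{[-L,L]}\big)(\cdot-2jL).$$

The derivative of $\Sigma$ jumps by $6h_0^2|W_0'(L)|$ at $L$. So $\Sigma$ has a nonzero Fourier coefficient at some nonzero frequency. Taking $\beta$ to be the cosine of that frequency makes the integral depend on $y_0$, a contradiction. ∎

**Proof of Theorem 3.** Let $l_\theta$ be the left null vector of $A=A_\theta$, normalized by $l_\theta(\partial_\theta U_\theta)=1$. It is $C^1$ in $\theta$. Near the ring, write $U=U_\theta+\chi$ with $l_\theta(\chi)=0$. Equation (2) becomes

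$$\tau\dot\theta=l_\theta(I_{\rm ext})+O(\alpha\|\chi\|+\|\chi\|^2),\qquad \tau\dot\chi=A_\theta\chi+O(\alpha+\|\chi\|^2).$$

By compactness there is $t_1$ such that $e^{t_1A_\theta/\tau}$ has norm at most $\frac14$ on $\ker l_\theta$ for all $\theta$. Over a time $t_1$, the position changes by $O(\alpha+\sup\|\chi\|^2)$. For small $\alpha$ and $\chi$, Gronwall's inequality then gives $\|\chi(t+t_1)\|\le\frac12\|\chi(t)\|+C\alpha$. Hence

$$\|\chi(t)\|\le C\big(e^{-ct}\|\chi(0)\|+\alpha\big).$$

For $\alpha=0$ this proves exponential convergence to one bump. For $\chi(0)=0$ it proves Eq. (11), with $\Gamma(\theta,\theta_0)=l_\theta(U_{\theta_0})$, and the upper bound on the speed.

It remains to find $s_*$ such that

$$\pm\Gamma(\theta,\theta\pm s_*)>0\quad\text{for all }\theta.\tag{17}$$

Then, for small $c$ and $\alpha$, Eq. (11) prevents the lag from reaching $\pm s_*$.

In Theorem 2(a), $\Gamma$ is close to its homogeneous value $\Gamma_0(\theta_0-\theta)$. This is uniform in $k$, because $kU_\theta$ extends smoothly to $k=0$. Parity gives $\Gamma_0(0)=0$, and the normalization gives $\Gamma_0'(0)=1$. So (17) holds for a small fixed $s_*$, once $J$ is close enough to $J_0$.

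In Theorem 1(a), we have $\partial_\theta R=(\partial_\theta W)\mu$ and $K\partial_\theta W=\partial_\theta W$. By the symmetry of $J$, the functional $l_\theta$ is therefore proportional to

$$\psi\mapsto\langle\psi,\partial_\theta R\rangle=\partial_\theta\Big[\frac1w\int\psi(z+ws)\,v(s)^2ds\Big]=\frac\ell w\big(\psi'(z)+o(1)\|\psi\|\big).$$

Write $U_\theta=b(\theta)V_\theta$. By Eq. (4), $b>0$ and $b'/b$ is uniformly bounded. Since $V'(z)=o(1)$ and $\partial_\theta V=\ell e+o(1)$,

$$\Gamma(\theta,\theta_0)=\frac{b(\theta_0)}{b(\theta)}\left[\frac{\partial_1J(\ell\theta,\ell\theta_0)}{\ell\,g(\ell\theta)}+o(1)\right].$$

Near the diagonal, $\partial_1J(x,y)$ has the sign of $y-x$. This gives (17) for a small fixed $s_*$, once $\omega$ is small enough. ∎
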